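# The Number of Guesses in Polynomial Time Inference of Extended Regular Pattern Languages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shinohara showed that extended regular pattern languages over at least three symbols can be inferred from positive data consistently, conservatively, and with polynomial time for each guess. We ask how many guesses such an inference needs, when the guesses are regular patterns and the first input has length m.

Every deterministic machine needs 2^Θ(m) guesses in the worst case, whatever its running time. For randomized machines, on texts fixed in advance, the optimal expected number is Θ(m log m) if time is unrestricted. Over a fixed alphabet, 2^O(m^(1/3) log m) expected guesses are achieved with polynomial time for each guess.

The exponent 1/3 is optimal for the number of guesses plus tests, among machines which examine later inputs only by testing whether a pattern covers them all. This last lower bound uses an alphabet of more than m symbols.

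## 1. Introduction

The inference method of [Shinohara, 12] was designed for a data entry system. It keeps a pattern until an input contradicts it, and then computes a minimal pattern language containing all inputs. This computation is called MINL. The user of such a system waits for each guess, but also sees each guess fail. Polynomial time inference bounds the waiting and says nothing about the failures.

MINL usually has many answers. Shinohara discusses whether to prefer a long common subsequence or long common strings. We ask a different question about the same freedom: *can the answers of MINL be chosen so that they seldom have to be withdrawn?*

Let m be the length of the first input. For consistent and conservative machines we prove the following.

1) Every deterministic machine can be led through one guess for each subsequence of its first input. The optimal worst case number of guesses lies between 1.8^m and 2·3^m (Section 3).

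2) With random choices and unrestricted time, the optimal expected number is Θ(m log m) (Section 4).

3) Over a fixed alphabet, a randomized polynomial time machine makes 2^O(m^(1/3) log m) expected guesses (Section 5). In the worst case it is therefore better than every deterministic machine, fast or slow.

4) Our machine, like Shinohara's, reads one input and otherwise only tests whether a pattern covers the inputs. Suppose that the first input has no repeated symbol and the alphabet has more than m symbols. Then the optimal expected number of guesses plus tests for such machines is 2^(m^(1/3+o(1))) (Sections 5 and 6).

In 2) to 4) the text does not depend on the random choices of the machine.

Pitt [11] pointed out that a bound on the time for each guess should be supplemented by a bound on the number of errors. Wiehagen and Zeugmann [13] showed that consistency can be expensive in time. Luo and Schulte [8] characterized the number of mind changes of unrestricted machines, and Case et al. [5] bounded the number of random examples needed for a subclass of regular patterns. Cao and Zhong [4] gave a randomized algorithm for maximal common subsequences of a fixed sample. We know of no earlier bound, beyond counting the patterns, on the number of guesses of consistent and conservative machines for this class.

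Two of our methods have close predecessors. Maass [9] used random guesses to reduce errors on example sequences fixed in advance. Our guesses must in addition be minimal. Karp, Upfal and Wigderson [6] found maximal independent sets in parallel by either accepting many elements or discarding many. We use this alternative in Section 5, where the accepted sets must also survive later inputs. Their lower bound also has the exponent 1/3, but it concerns parallel rounds on a fixed set system.

## 2. Preliminaries

### 2.1. Regular Patterns and Their Languages

Let Σ be a finite alphabet containing the symbols 0, 1 and 2. A *regular pattern* p is a string of symbols and variables in which no variable is repeated. Its language L(p) is obtained by substituting arbitrary, possibly empty, strings for the variables. Deleting the variables leaves the string c(p).

We merge adjacent variables and ignore their names. A pattern then has |c(p)|+1 *slots*, before, between and after its symbols. A slot is *open* if it holds a variable and *closed* otherwise.

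We write u ≤ v if u is a subsequence of v, and CS(S) for the set of common subsequences of S. Let π(u) be the pattern with constant string u and all slots open. Thus L(π(u)) = {v | u ≤ v}, and π(ε) = x represents Σ*.

**Theorem 1.** [Shinohara, 12, Proposition 1 and Theorems 7 and 8] Let p and q be regular patterns and card(Σ) ≥ 3.

1) Whether s ∈ L(p) is decidable in O(|p|+|s|) time.

2) L(q) ⊆ L(p) iff q is obtained from p by substituting patterns for variables.

A *step* either closes an open slot, or inserts a symbol into an open slot and leaves both new slots open. The *rank* r(p) is |c(p)| plus the number of closed slots. Each step raises the rank by one.

**Lemma 1.** L(q) ⊆ L(p) iff q is obtained from p by zero or more steps.

*Proof.* A step is a substitution. Conversely, let q = f(p). For each variable y of p, insert the symbols of c(f(y)) into the slot of y. Then close the slots which are closed in q. □

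By comparing ranks, we see that different patterns have different languages. Let V(S) be the set of patterns p with S ⊆ L(p). An answer of MINL(S) is a pattern in V(S) whose language is minimal, and we call such a pattern *minimal*. By Lemma 1, p ∈ V(S) is minimal iff no step from p stays in V(S). So MINL is computable in polynomial time by taking steps from x as long as possible.

**Lemma 2.** If S contains a string w of length m, then V(S) has at most 2·3^m members, each of rank at most 2m+1.

*Proof.* For p ∈ V(S) we have c(p) ≤ w. Each symbol of w is omitted, or kept and followed by an open slot, or kept and followed by a closed slot. The first slot is open or closed. □

### 2.2. Inference and the Number of Guesses

A *text* s_1, s_2, … enumerates a regular pattern language, with repetitions allowed. Throughout, w = s_1, m = |w|, and S_t = {s_1, …, s_t}. After reading s_t, a machine holds a regular pattern g_t.

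The machine is *consistent* if always S_t ⊆ L(g_t). In particular it may not withhold its guess. It is *conservative* if g_{t+1} = g_t whenever S_{t+1} ⊆ L(g_t). It is *admissible* if it has both properties and converges to a correct pattern on every text. Shinohara's procedure Q is admissible.

A randomized machine must be admissible with probability one on every text. It may draw uniformly from {1, …, n} in one operation.

The *number of guesses* is one plus the number of changes of g_t. *Polynomial time* means that the time spent on each input is polynomial in the total length read so far, separators included.

**Lemma 3.** (cf. [Angluin, 1, 2]) A consistent and conservative machine is admissible iff, with probability one, every g_t is minimal in V(S_t).

*Proof.* Suppose that, with positive probability, S_t ⊆ L(q) ⊊ L(g_t) for some fixed q. Continue the text by enumerating L(q). In that event the guess never changes, and it is wrong.

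Conversely, a refuted guess never returns and V(S_1) is finite, so there is a last guess. Its language contains the target, and equals it by minimality. □

A *test* is a question "S_t ⊆ L(q)?". A *test machine* sees w and learns about the later inputs only by tests. After each input it is also told, free of charge, whether its guess has been refuted.

We use one observation twice. Suppose that every random draw made during an interval of time survives to the end of that interval with probability at least 1/2, whatever happened before. If a new draw is made only when the previous one fails, then the expected number of draws in the interval is at most 2.

## 3. A Problem with Deterministic Inference

Neither consistency nor conservativeness alone forces many guesses. The following adapts the idea of [Lange and Wiehagen, 7] of relying on the shortest inputs.

**Proposition 1.** If either requirement is dropped, the class is inferred deterministically in polynomial time with O(m²) guesses.

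*Proof.* Let u be the earliest of the shortest inputs so far. The *candidate* has constant string u. A slot is open iff some input results from u by inserting there one symbol different from its neighbours. The candidate changes O(m²) times.

Let p be the target. Eventually u = c(p). An insertion of the above kind determines its slot, so from then on only open slots of p are opened. Since card(Σ) ≥ 3, all of them are opened in the end. No candidate other than p contains L(p), because it has a longer constant string or fewer open slots.

A consistent machine guesses the candidate if it covers S_t, and x otherwise. A conservative machine moves to the current candidate whenever its guess does not cover S_t. Both converge to p. □

We now impose both requirements. For w = a_1…a_m, let Base(w) consist of w and the three strings b a_1 b a_2 … b a_m b with b ∈ {0,1,2}.

**Lemma 4.** If Base(w) ⊆ S, then V(S) = {π(u) | u ∈ CS(S)}. The minimal patterns correspond to the maximal common subsequences.

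*Proof.* The three added strings begin with different symbols and end with different symbols. So the outer slots of any p ∈ V(S) are open. For any symbols a and a′, choose b different from both. The corresponding string has no factor aa′, so the inner slots are open too. □

For each symbol a, let z_a be a string not containing a. For a non-empty string u = b_1…b_l put

κ(u) = z_{b_1} b_1 z_{b_2} b_2 … b_{l−1} z_{b_l}.

This construction appears in [Mousawi et al., 10, Lemma 3], where it is used for membership queries.

**Lemma 5.** We have u ≰ κ(u). Suppose that u ≰ v, and that for each symbol a of u, every factor of v without a is a subsequence of z_a. Then v ≤ κ(u).

*Proof.* The leftmost matching of u in κ(u) uses the displayed b_1, …, b_{l−1} and finds no b_l. The leftmost matching of u in v gives v = v_1 b_1 … b_{j−1} v_j, where j ≤ l and v_i does not contain b_i. Now use v_i ≤ z_{b_i}. □

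We use two choices of the strings z_a.

1) For arbitrary w, let z_a be w with all occurrences of a deleted. Then Lemma 5 applies to every v ≤ w.

2) For w = (001)^n, let z_0 = 1 and z_1 = 00. For A ⊆ {1, …, n}, let v_A consist of n blocks, the i-th being 001 if i ∈ A and 01 otherwise. Then v_A ≤ v_B iff A ⊆ B, and Lemma 5 applies to every v_A. All strings in Base(w), and all κ(u) with u ≤ w, have length at most 9n. A similar encoding of sets is used in [Buzzega et al., 3].

**Theorem 2.** Let M be an admissible deterministic machine.

1) For every string w there is a text for Σ* beginning with w on which M guesses π(u) for every u ≤ w.

2) For every n ≥ 1 there is a text on which M makes at least 2^n guesses before any input longer than 9n appears.

*Proof.* Present Base(w), with w first. As long as the guess is π(u) with u ≠ ε, present κ(u). By Lemmas 3 and 4, u is a maximal member of CS(S_t), and the new input removes it. The process therefore stops, and then CS(S_t) = {ε}. Continue with an enumeration of Σ*.

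With the first choice of z_a, a common subsequence v is removed by κ(u) only if u ≤ v. By maximality this means v = u. Hence every non-empty subsequence of w is guessed before it is removed, and ε is guessed last.

With the second choice, the same argument applies to each of the 2^n strings v_A. □

**Example 1.** Let w = 01. After Base(w), the guess must be π(01). The input κ(01) = 100 leaves π(0) and π(1) as the minimal patterns. Whichever is chosen can be refuted without refuting the other.

**Corollary 1.** For first inputs of length m, the optimal worst case number of guesses of an admissible deterministic machine lies between 1.8^m and 2·3^m.

*Proof.* The upper bound is Lemma 2. Let n_m count the subsequences of the prefix of 012012… of length m. Classifying them by their last symbol gives n_m = 1 + n_{m−1} + n_{m−2} + n_{m−3} for m ≥ 3, with initial values 1, 2, 4. Hence n_m ≥ 1.8^m. □

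## 4. Randomized Inference

The minimal patterns can become more numerous as inputs arrive, so their number does not measure progress. We weight all of V(S_t) so that the minimal patterns always carry half of the weight.

**Theorem 3.** Some admissible randomized machine makes O(m log m) expected guesses on every text.

*Proof.* Give p the weight λ^r(p), where λ = 4m+2. Whenever a guess is needed, draw a minimal pattern with probability proportional to its weight. Let Z_t be the total weight of V(S_t).

Assign to each non-minimal p ∈ V(S_t) a pattern q ∈ V(S_t) obtained from it by one step. The weight of q is λ times that of p. A given q is assigned at most r(q) ≤ 2m+1 times, since the step is undone by opening a slot or deleting a symbol. Hence the non-minimal patterns weigh at most Z_t/2.

Divide time into intervals on which ⌊log_{4/3} Z_t⌋ is constant. From time t to the end of its interval, less than Z_t/4 of the weight is lost. So a guess drawn at time t survives the interval with probability at least 1/2.

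By Lemma 2, 1 ≤ Z_t ≤ 2·3^m λ^(2m+1). There are thus O(m log m) intervals, each with at most two expected guesses. □

**Theorem 4.** For every admissible randomized machine and every n, there is a text beginning with (001)^n on which it makes Ω(n log n) expected guesses before any input longer than 9n appears.

*Proof.* Use the second choice of z_a, and present Base(w). Let F be a non-empty family of subsets of {1, …, n} of equal size. To *present F* means to present κ(u) for every u ≤ w which is not a subsequence of any v_B with B ∈ F. Construct a random text as follows.

```
A := {1,...,n} ;
while A ≠ ∅ do begin
  C := A ;
  present { A - {i} | i ∈ C } ;
  while card(C) > 1 do begin
    C := a uniformly random subset of C of size ⌊card(C)/2⌋ ;
    present { A - {i} | i ∈ C }
  end ;
  A := A - C
end
```

Continue with an enumeration of Σ*.

Each member of a presented family is contained in a member of the preceding family. By Lemma 5, after F is presented the common subsequences are exactly the subsequences of the v_B with B ∈ F. The guess is therefore π(v_B) for some B ∈ F.

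Each halving of C refutes this guess with probability at least 1/2. The expected number of guesses is at least (1/2) Σ_{j=1}^{n} ⌊log_2 j⌋. Some fixed text attains this average. □

## 5. Randomized MINL Calculation in Polynomial Time

The machine of Theorem 3 examines exponentially many patterns. We now build a minimal pattern in a small number of random portions, each of which is seldom replaced. We assume m ≥ 2, since Lemma 2 covers the other cases.

Let a_1, …, a_k be the symbols which occur more than once in w. There are k+2 phases. Each starts from a pattern p and has a set U of *marks*. A subset A of U determines a pattern p[A] as follows.

1) In phase 0, p = x. The marks are the positions in w of the symbols occurring once. The pattern p[A] is π(u), where u is the subsequence of w at the positions in A.

2) In phase i with 1 ≤ i ≤ k, there are m marks for each slot of p. The pattern p[A] has one copy of a_i inserted into a slot for each of its marks in A. All slots remain open.

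3) In phase k+1, the marks are the slots of p, and p[A] closes those in A.

Each phase starts from the result of the preceding one. We call A *live* at time t if p[A] ∈ V(S_t). Subsets of live sets are live, and a set which is not live never becomes live. Each mark adds one to the rank, and there are at most N = m(m+1) marks in a phase.

**Lemma 6.** If every phase ends with a maximal live set, the resulting pattern q is minimal.

*Proof.* By the last phase, no slot of q can be closed. Suppose that a symbol a can be inserted. Then c(q) with this insertion lies in CS(S_t), and a occurs in w. Let phase i be the one responsible for a, and let A be its final set.

Delete the symbols added after phase i. We obtain a common subsequence v which is the result of phase i with one more a. This v is given by A and one further mark. For i = 0 this holds because v ≤ w and the symbols of v occur only once in w. For i ≥ 1 it holds because |v| ≤ m, so every slot has an unused mark. This contradicts the maximality of A. □

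Let Ext(A) be the set of marks e ∉ A such that A ∪ {e} is live. Fix an integer R with 1 ≤ R ≤ m and a number δ with 0 < δ ≤ 1/2. The following procedure is called when W = Ext(A) is not empty.

```
procedure DRAW(A, W) ;
begin
  for j := 1 to R do begin
    repeat B := a uniformly random j-element subset of W
    until A ∪ B is live ;
    if j = R or card(Ext(A ∪ B)) ≤ (1-δ) card(W) then return B
  end
end
```

Let Z_j be the number of j-element sets B, disjoint from A, such that A ∪ B is live. All these sets are contained in W.

**Lemma 7.**

1) DRAW returns any given j-element set with probability at most 1/Z_j.

2) The expected number of tests made by DRAW is at most R(1−δ)^(−R) + RN.

*Proof.* If round j is reached, its repeat loop ends with a uniform choice among the Z_j sets. This gives 1).

Put n = card(W) and μ_j = Z_j / C(n,j), where C(n,j) is the binomial coefficient. Then μ_1 = 1. Let q_j be the fraction of the Z_j sets which have more than (1−δ)n extensions. Let ρ_j be the probability of reaching round j. For j < R we have ρ_{j+1} = ρ_j q_j.

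Counting pairs of a set and an extension gives

(j+1) Z_{j+1} ≥ q_j Z_j (1−δ) n.

So if ρ_{j+1} > 0, then j < n and μ_{j+1} ≥ μ_j q_j (1−δ) > 0. By induction, ρ_j/μ_j ≤ (1−δ)^(−(j−1)) for every round that can be reached.

The quotient ρ_j/μ_j is the expected number of trials in round j. Each round uses at most N further tests to compute Ext. □

Thus the procedure rarely reaches a round in which live sets are rare.

The machine keeps a stack of *nodes* (i, p, A), each consisting of a phase, its starting pattern and a set of marks. Initially the stack holds (0, x, ∅). The next procedure is called on the first input and whenever the guess is refuted.

```
procedure UPDATE ;
begin
  remove every node which is no longer live ;
  loop
    let (i, p, A) be the top node ;
    W := Ext(A) ;
    if W ≠ ∅ then push (i, p, A ∪ DRAW(A, W))
    else if i ≤ k then push (i+1, p[A], ∅)
    else return p[A]
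  end
end
```

The languages decrease along the stack, so the removed nodes form a top segment. A set which was once maximal remains maximal as long as it is live. By Lemmas 6 and 3, this is an admissible test machine.

**Theorem 5.** Let R = ⌈m^(2/3)⌉ and δ = min(1/2, m^(−1/3) ln m). On every text, the expected total number of guesses and tests of this machine is

2^O((k+1) m^(1/3) log m),

where k is the number of symbols repeated in the first input. The implied constant does not depend on Σ.

*Proof.* First we bound the height of the stack. By Lemma 2, at most (2m+1)/R of its nodes come from draws with j = R. Within a phase, Ext only shrinks along the stack and as time passes. Every other draw shrinks it by a factor of at most 1−δ, so a phase has at most 1 + (ln N)/δ such nodes. The height is therefore at most

h = (2m+1)/R + (k+2)(2 + (ln N)/δ).

Next we bound the number of children of a node, that is, of nodes pushed directly onto it. Fix the node and the history up to its creation. Its numbers Z_j(t) are non-increasing functions of t, determined by the text.

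Put γ = 1 + 1/(2R). Divide time into intervals on which ⌊log_γ Z_j(t)⌋ is constant for every j ≤ R, treating Z_j = 0 as a separate value. Since Z_j ≤ N^R, there are O(R³ log N) intervals.

Within an interval, each Z_j loses at most a fraction 1/(2R) of its value. By Lemma 7, a drawn child ceases to be live within its interval with probability at most R · 1/(2R) = 1/2. Only after that can another child be drawn. At most one further child starts the next phase. Hence the expected number of children is at most m^c, for an absolute constant c.

It follows by induction that the expected number of nodes ever created at height i is at most m^(ci). Each node is returned as a guess at most once. So the expected number of nodes and guesses is m^O(h). By Lemma 7, the expected number of tests is m^O(h) (1−δ)^(−R).

For the stated parameters, h = O((k+1) m^(1/3)) and (1−δ)^(−R) ≤ e^(2δR) = m^O(m^(1/3)). □

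The same proof, with R = ⌈√m⌉ and δ = min(1/2, (ln m)/√m), gives 2^O((k+1)√m log m) expected guesses with a polynomial in m as the expected number of tests for each guess. To keep the exponent 1/3, we use the fact that the time allowed grows with the data.

**Theorem 6.** Over every fixed alphabet with at least three symbols, some admissible randomized machine always runs in polynomial time and makes 2^O(m^(1/3) log m) expected guesses on every text.

*Proof.* Since k ≤ card(Σ), we can compute a power of two E = 2^O(m^(1/3) log m) which bounds the expectation in Theorem 5. That proof used only that w ∈ S_t and that S_t grows. The bound therefore also holds when the stack is started at a later time.

During the first E inputs, answer each refutation by deterministic MINL. At the next refutation, start the stack. If its total number of guesses and tests is about to exceed 2E, abandon it and answer by deterministic MINL. Start a new stack at the following refutation.

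Every guess is minimal. By Markov's inequality, each stack is abandoned with probability at most 1/2. So the expected number of guesses is at most E + 2(2E+1).

The stack is used only when at least E inputs have been read, and it makes at most 2E tests on any input. Each test takes polynomial time by Theorem 1. □

## 6. A Lower Bound for Test Machines

For a first input without repeated symbols, Theorem 5 gives 2^O(m^(1/3) log m) guesses and tests. We show that the exponent 1/3 cannot be lowered. The idea is to build exponentially many stages so that tests in one stage reveal nothing about the later ones.

**Theorem 7.** Let card(Σ) > m, and let w consist of m distinct symbols. For every admissible randomized test machine, there is a text beginning with w on which the expected total number of guesses and tests is 2^Ω(m^(1/3)).

*Proof.* We may assume that m is large. Identify the subsequences of w with the subsets of {1, …, m}. Put

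d = ⌊(m/14)^(1/3)⌋, l = 7d², β = 8^d.

Then dl ≤ m/2.

*Random sets.* A *random set* is obtained from {1, …, m} by deleting l independent uniform elements, with repetitions allowed. It contains a given A with probability θ(A) = (1 − card(A)/m)^l.

Call A *i-small* if θ(A) ≥ β^(−2i). An i-small set is also (i+1)-small. A set with at least m/2 elements is not d-small, because 2^(−l) < β^(−2d).

*Stages.* A *stage* is a strictly increasing sequence in {1, …, d}, possibly empty. There are 2^d stages. Stage σ *precedes* τ if σ is a proper initial segment of τ, or if σ has the larger entry at the first place where they differ. This is a linear order.

For each non-empty stage σ with last entry i, independently choose a family G_σ of β^(2i−1) independent random sets. Let C_σ consist of all subsets of members of G_σ. Then:

(a) a fixed (i−1)-small set is missing from C_σ with probability at most e^(−β);

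(b) a fixed set which is not i-small belongs to C_σ with probability at most 1/β.

Call the choice *good* if no set as in (a) is missing for any stage. This fails with probability at most 2^(m+d) e^(−β) = o(1).

Let X_σ be the intersection of C_τ over all non-empty initial segments τ of σ, including σ itself. For the empty stage, X_σ contains all sets. Let D_σ be the union of X_σ and all later X_τ. These families are closed under subsets, and D_σ decreases from stage to stage.

Call a pair (σ, A) *bad* if there is a stage τ later than σ, with last entry i, such that A ∈ C_τ and A is not i-small.

*Claim.* Suppose that the choice is good and (σ, A) is not bad.

1) A ∈ D_σ iff A ∈ X_σ.

2) If A is maximal in D_σ, then A belongs to no later D_τ.

For 1), suppose that A ∈ X_τ − X_σ with τ later than σ. Then σ is not an initial segment of τ. Let j be the first place where they differ, so that τ_j < σ_j.

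The set A satisfies the conditions of their common initial segments. It is therefore missing from C_σ′ for an initial segment σ′ of σ of length at least j. By goodness, A is not (σ_j − 1)-small, and hence not τ_j-small. But A ∈ C_τ′, where τ′ = (τ_1, …, τ_j) is later than σ. So (σ, A) is bad, a contradiction.

For 2), part 1) gives A ∈ X_σ. Hence A lies in an intersection of at most d of the random sets, and this intersection itself belongs to X_σ. By maximality, A equals it. So card(A) ≥ m − dl ≥ m/2, and A is not i-small for any i ≤ d. As the pair is not bad, A belongs to no later C_τ, and hence to no later X_τ. This proves the claim.

*The text.* Use the first choice of z_a in Section 3. Present Base(w), and then one block of inputs for each stage σ in order.

A block passes through all non-empty sets A, in a fixed order of non-increasing size. If A ∈ D_σ, it presents w. Otherwise it presents κ(A) followed by m+1 copies of a symbol not in w. By Lemma 5, this string removes exactly the supersets of A from the common subsequences. After the last block, enumerate Σ*.

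Consider a moment in block σ, and let σ⁻ be the preceding stage. For the first block put σ⁻ = σ. By Lemma 4, only patterns π(A) cover the inputs. No proper subset of A is passed before A. Hence π(A) covers the inputs

- iff A ∈ D_σ, when A has been passed in this block;
- iff A ∈ X_σ⁻ ∪ D_σ, when it has not.

*A simulated run.* Run the machine with X_σ in place of D_σ in these two rules, both for tests and for reports of refutation. Stop when the number of guesses and tests reaches 2^d.

List the pairs (σ, A) such that π(A) is tested, or is the current guess, at some moment of block σ. There are at most 2^(d+1) of them.

Up to the end of block σ, the simulated run depends only on the random choices of the machine and on the families G_τ with τ not later than σ. By (b), each listed pair is therefore bad with probability at most 2^d/β. Some listed pair is bad with probability at most 2^(2d+1)/8^d = o(1).

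So with probability at least 1/2 the choice is good and no listed pair is bad. In that event, part 1) of the claim shows inductively that the real and simulated runs agree.

If the simulation is stopped, the real count has reached 2^d. Otherwise, by Lemma 3, the guess at the end of each block σ corresponds to a maximal member of D_σ. By part 2) of the claim, these 2^d guesses are all different.

The expected count is thus at least 2^(d−1), and some fixed text attains this average. □

Until the last block ends, w is the only shortest input. The theorem therefore also covers procedures which, like Shinohara's, read a shortest input instead of the first one.

**Corollary 2.** Let card(Σ) > m. For first inputs of m distinct symbols, the optimal worst case expectation of guesses plus tests, over admissible randomized test machines, lies between 2^Ω(m^(1/3)) and 2^O(m^(1/3) log m).

## 7. Concluding Remarks

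No deterministic rule for choosing among the answers of MINL avoids exponentially many guesses. The cause is the combination of consistency and conservativeness, since either alone permits O(m²) guesses. Random choice reduces the number to Θ(m log m), and part of this gain can be kept in polynomial time.

Theorem 7 concerns test machines and alphabets which grow with m. We have not decided whether a polynomial time machine can achieve polynomially many expected guesses over a fixed alphabet, or by inspecting the inputs more closely. It also remains to remove the logarithmic gap in Corollary 2 and the dependence on k in Theorem 5.
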